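# How Many Hypotheses Does a Hierarchy of Surprises Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dominiak, Kovach, and Tserenjigmid (2022) show that every ε-Ordered Surprises (ε-OS) updating rule has a Hypothesis Testing (HT) representation. Their construction may use a separate prior for each event. We show that this cost is unavoidable in the worst case. With $n\ge4$ states and $0<\epsilon<1/2$, the worst-case number of priors is exactly $2^{n-1}-n+1$, and a hierarchy of $2n-3$ beliefs attains it. At $\epsilon=0$ the worst case is $n$. When $0<\epsilon<1/(n-1)$, three beliefs can already force $2^{n-2}$ priors. The cost also survives approximation. For fixed $0<\epsilon<1/2$ and $\gamma<1$, there are hierarchies of length $O(n)$ whose posteriors every HT rule with $2^{o(n)}$ priors misses, by more than $\gamma$ in total variation, on a constant fraction of events.

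**JEL Classifications:** D01, D80, D81, D83.

## 1 Introduction

A decision maker (DM) who observes an event she thought unlikely may abandon her prior. She then needs a procedure for choosing another. Under the Hypothesis Testing model (HT) of Ortoleva (2012), she holds a second-order belief over priors and takes the prior that is most likely given the event. Under the ε-Ordered Surprises model (ε-OS) of Dominiak, Kovach, and Tserenjigmid (2022) (henceforth, DKT), she goes down a list and takes the first belief that gives the event probability above $\epsilon$.

DKT prove that the first procedure can reproduce the second. When $\epsilon=0$, the rule is a conditional probability system (CPS), and their HT representation simply attaches weights to the beliefs on the list. When $\epsilon>0$, their proof instead makes every posterior into a prior. A DM with a few theories is then described as one with exponentially many. The priors are the main interpretable component of HT, so it matters whether a better proof could avoid this.

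Our first main result shows that it cannot (Theorem 1). With $n\ge4$ states and $0<\epsilon<1/2$, every ε-OS rule has an HT representation with at most $2^{n-1}-n+1$ priors. For one hierarchy of $2n-3$ beliefs, no smaller number suffices, whatever priors, weights, and threshold are chosen. For fixed $\epsilon\in(1/2,1)$, the worst case is $(1-o(1))2^n$.

To see the difficulty, consider an engineer who is certain that a machine works (state $0$). In state $s\in T=\{1,\dots,m\}$, component $s$ has failed. If she learns only that something has failed, she is almost sure that component $1$ is responsible. If she receives a shorter list of suspects $E\subsetneq T$, she treats them as equally likely. For small $\epsilon>0$, three beliefs describe her behavior.

Now try to describe her by HT. The prior selected at $T$ has the highest score there, and it owes nearly all of that score to state $1$. It therefore remains a strong candidate at every event containing state $1$. To defeat it at such an event $E$, a rival must put almost none of its mass on $T\setminus E$. The rival must also be uniform on $E$. Hence each of these events needs its own prior (Proposition 1).

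The engineer departs from a CPS at only one event, so one might hope that a small HT model is at least roughly right at most events. Our second main result rules this out in general (Theorem 2). For $0<\epsilon<1/2$, we give a hierarchy in which the DM chooses among $d$ disjoint explanations of a surprise. Pooling the explanations into a single prior gives a total variation error of at most about $1-1/d$ at almost all events. Among HT rules with the correct initial prior, improving that error by any fixed amount at almost all events takes exponentially many priors. If the initial prior is unrestricted, the same holds for errors below $1-2/d$.

Finally, we show that the comparison can go the other way. An HT rule with three priors can have ε-OS representations, all of which are exponentially long (Proposition 2).

### 1.1 Related Literature

The closest results are Theorems 2 and 3 of DKT, the two inclusions described above. That paper was later subsumed by Dominiak, Kovach, and Tserenjigmid (2023), which shows that HT is behaviorally equivalent to Inertial Updating. Ordered lists of hypotheses go back to Kreps and Wilson (1982), and CPSs to Rényi (1955) and Myerson (1986). Basu (2019) compares lexicographic and minimum-distance updating, and Luo and Qian (2022) relate HT to conditional systems. These papers concern which rules can be represented. We are not aware of an earlier lower bound on the number of priors needed to represent an ε-OS rule. Our upper bound refines the DKT construction and borrows its device of using posteriors as priors with nearly equal weights.

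The highest HT score, as a function of the event, is a maximum of additive functions. Such functions are called XOS (Lehmann, Lehmann, and Nisan, 2006), and the number of additive functions is their width (Filmus, Kawase, Kobayashi, and Yamaguchi, 2021). In our problem this function is not given. The analyst may choose any function that generates the right posteriors.

An ε-OS hierarchy is also a kind of linear decision list. Kilic, Sima, and Bruck (2024) show that, under regularity conditions, such a list can be converted into a nearest-neighbor rule of about the same size. That conversion chooses scores freely and needs only to return the right label. In HT, the vector that wins must also supply the posterior, and our bounds come from this double role.

The proof of Theorem 2 uses two familiar ideas. One is to chain inequalities around a cycle, as in revealed preference theory (Afriat, 1967). The other is a union bound over a small set of hypotheses, as in learning theory (Blumer, Ehrenfeucht, Haussler, and Warmuth, 1987).

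## 2 Model

### 2.1 Setup

Let $S$ be a set of $n$ states. An *event* is any nonempty subset of $S$. An *updating rule* $P$ assigns to every event $E$ a distribution $P(\cdot|E)\in\Delta(S)$. If $\mu(E)>0$, then $BU(\mu,E)$ denotes the Bayesian update of $\mu$ given $E$. We write $\delta_s$ for the point mass at $s$ and $U_A$ for the uniform distribution on $A$. For a vector $w$, let $w(A)=\sum_{s\in A}w(s)$.

### 2.2 ε-Ordered Surprises

**Definition 1.** Let $\epsilon\in[0,1)$. A list of distributions $\langle\mu_0,\dots,\mu_K\rangle$ is an **ε-OS representation** of $P$ if, for every event $E$,
$$P(\cdot|E)=BU(\mu_{k(E)},E),\qquad k(E)=\min\{k:\mu_k(E)>\epsilon\}.$$
We call the list a *hierarchy* and $K+1$ its *length*.

The minimum must exist for every event. DKT show that the rules with a $0$-OS representation are exactly the CPSs.

### 2.3 Hypothesis Testing Model

**Definition 2.** An **HT representation** of $P$ consists of a finite set $\Pi\subset\Delta(S)$ whose supports cover $S$, a second-order prior $\rho\in\Delta(\Pi)$ with a unique most likely element $\pi_0$, and a threshold $\tau\in[0,1)$, such that
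$$P(\cdot|E)=\begin{cases}BU(\pi_0,E)&\text{if }\pi_0(E)>\tau,\\ BU(\pi_E,E)&\text{if }\pi_0(E)\le\tau,\end{cases}$$
where $\pi_E$ is the unique maximizer of $\rho(\pi)\pi(E)$ over $\Pi$. The *size* of the representation is $|\Pi|$.

A prior of weight zero is never used, so we take all weights to be positive. The initial prior is pinned down by $\pi_0=P(\cdot|S)$. Events with $\pi_0(E)\le\tau$ are *unexpected*, and the others are *expected*.

It is convenient to work with the *weighted priors* $w=\rho(\pi)\pi$. Let $V(E)=\max_w w(E)$. This function is monotone in $E$ and positive on events. At an unexpected event $E$, call $w_E=\rho(\pi_E)\pi_E$ the *winner*. Then $w_E(s)=P(s|E)V(E)$ for $s\in E$. The winner at $E$ also competes at every other event, so
$$V(F)\ \ge\ P(F|E)\,V(E)\qquad\text{for every unexpected }E\text{ and every }F. \tag{1}$$

## 3 Exact Representation

Let $h(P)$ be the smallest size of an HT representation of $P$, over all thresholds $\tau$. Let $H(n,\epsilon)$ be the largest value of $h(P)$ among rules on $n$ states that have an ε-OS representation.

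**Theorem 1.**

1. $H(n,0)=n$.
2. *If $n\ge4$ and $0<\epsilon<1/2$, then*
$$H(n,\epsilon)=2^{n-1}-n+1.$$
*The upper bound can always be met with $\tau=\epsilon$. The lower bound is attained by a hierarchy of length $2n-3$.*
3. *If $\epsilon\in(1/2,1)$ is fixed, then $H(n,\epsilon)=(1-o(1))2^n$ as $n\to\infty$. The lower bound holds for hierarchies of length at most $3n+1$.*

For fixed $\epsilon>0$, these hierarchies are as short as possible up to a constant factor. Every state must have probability above $\epsilon$ under some belief, and one belief does this for fewer than $1/\epsilon$ states. Hence every hierarchy has length greater than $\epsilon n$.

When $\epsilon$ is small relative to $1/n$, bounded lengths become possible. The exponential cost then appears with the third belief.

**Proposition 1.** *If $P$ has an ε-OS representation of length at most two, then $h(P)\le2$. If $n\ge4$ and $0<\epsilon<1/(n-1)$, there is a rule $P$ with an ε-OS representation of length three and $h(P)\ge2^{n-2}$. It differs at a single event from a CPS with two beliefs.*

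This rule is the engineer's. The lower bound in Theorem 1(2) repeats her behavior on the nested sets $\{k,\dots,m\}$, so that every null event with at least two states needs its own prior.

## 4 Approximate Representation

We now allow the HT rule to make errors. Say that a rule $Q$ is **γ-accurate** for $P$ at $E$ if
$$\max_{A\subseteq S}\big|P(A|E)-Q(A|E)\big|\le\gamma.$$
Equivalently, their conditional expected utilities differ by at most $\gamma$ for every act with utilities in $[0,1]$.

**Example (Competing Explanations).** Fix $d\ge2$ and $0<\epsilon<1/2$. Let $S=\{0\}\cup T$, where $T$ is the disjoint union of blocks $B_1,\dots,B_d$ of $b$ states each. Thus $n=db+1$. Let $P_{d,b}$ have the hierarchy
$$\big\langle\,\delta_0,\ \mu_1,\dots,\mu_d,\ U_T,\ (\delta_s)_{s\in T}\,\big\rangle,\qquad \mu_k=(1-2\epsilon)\delta_0+2\epsilon\,U_{B_k}.$$
After a surprise $E\subseteq T$, the DM finds the first block $B_k$ with $|E\cap B_k|>b/2$ and adopts the uniform distribution on $E\cap B_k$. If there is no such block, she turns to $U_T$. The point masses only make the rule complete, and they are used at a vanishing fraction of events as $b$ grows.

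**Theorem 2.** *Fix $d\ge2$, $0<\epsilon<1/2$, and $\gamma\in[0,1)$.*

1. *If $\gamma>1-1/d$, there is an HT rule of size two, with initial prior $\delta_0$, that is γ-accurate for $P_{d,b}$ at a fraction $1-o(1)$ of events as $b\to\infty$.*
2. *If $\gamma<1-1/d$, there is $c>0$ such that the following holds for all large $b$. Every HT rule with initial prior $\delta_0$ and size at most $e^{cb}$ fails to be γ-accurate for $P_{d,b}$ at a fraction at least $c$ of events.*
3. *If $\gamma<1-2/d$, the conclusion of part 2 holds with no restriction on the initial prior.*

Since $d$ is arbitrary, part 3 applies to every $\gamma<1$.

The proof follows $V$ around a cycle of random events. Begin with slightly less than half of each block. Enlarge the blocks by a factor of about $1+\lambda$, one at a time, from $B_d$ down to $B_1$. At each step, the block being enlarged is the one the DM believes in, so an accurate winner draws at least a share $1-\gamma$ of its score from that block.

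If there are few priors, the winner cannot have been fitted to the random event. It must carry comparable weight on the states being added. Each step therefore raises $\log V$ by at least about $(1-\gamma)\lambda$. Shrinking all the blocks back at once lowers $\log V$ by at most about $\lambda$. These two estimates are incompatible when $d(1-\gamma)>1$.

## 5 From Hypothesis Testing to Ordered Surprises

The preceding results do not mean that a hierarchy is always the shorter description.

**Proposition 2.** *For every $n\ge4$, there is an HT rule of size three and threshold zero that has an ε-OS representation for every $\epsilon\in(0,1)$. Each such representation has length at least $2^{n-2}-n+2$.*

In this rule, two nearly identical priors compete, and one state of very small weight decides between them. Comparing the two scores detects that state at every event. A fixed cutoff detects it only at events whose probability is almost exactly $\epsilon$.

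## 6 Concluding Remarks

Among rules that both models can represent, each model can be exponentially more economical than the other. An application that limits the DM to a small number of theories should therefore treat ε-OS and HT as distinct models, even though one is formally contained in the other.

Our lower bounds use the full domain of events and initial priors that have null states. Two quantitative questions remain. At $\epsilon=1/2$, our proofs give only $2^{n-1}-n+1\le H(n,1/2)\le2^n-1$ for $n\ge4$. For an unrestricted initial prior, Theorem 2 leaves open the errors between $1-2/d$ and $1-1/d$.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

**Step 1 (The case $\epsilon=0$).** A $0$-OS hierarchy may be taken to have disjoint supports, and hence length at most $n$. The proof of Theorem 2 in DKT gives an HT representation with the same beliefs and rapidly decreasing weights. So $H(n,0)\le n$.

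Conversely, take $S=\{1,\dots,n\}$ and the hierarchy $\langle\delta_1,\dots,\delta_n\rangle$. In any HT representation, the prior used at $\{k,\dots,n\}$ is positive at $k$ and zero at all later states. These $n$ priors are distinct.

**Step 2 (A representation with threshold $\epsilon$).** Let $P$ have an ε-OS representation, and define
$$\mathcal D=\{E:\ |E|\ge2,\ \mu_0(E)\le\epsilon\}.$$
Let $C(E)=E\cap\operatorname{supp}\mu_{k(E)}$ be the support of $P(\cdot|E)$. Definition 1 implies that
$$C(E)\subseteq F\subseteq E\quad\Longrightarrow\quad k(F)=k(E)\ \text{ and }\ P(\cdot|F)=P(\cdot|E). \tag{2}$$

Call a state *uncovered* if it has probability zero under $\mu_0$ and under $P(\cdot|E)$ for every $E\in\mathcal D$. There is at most one such state. Indeed, two of them would form an event in $\mathcal D$, whose posterior covers one of them.

Let $\Gamma$ consist of the distinct posteriors $P(\cdot|E)$ for $E\in\mathcal D$, together with $\delta_x$ if $x$ is uncovered. By (2), each $\pi\in\Gamma$ equals $P(\cdot|\operatorname{supp}\pi)$. Also $\mu_0\notin\Gamma$, since $\mu_0(\operatorname{supp}\pi)\le\epsilon$ for $\pi\in\Gamma$. Order $\Gamma$ by increasing $k(\operatorname{supp}\pi)$, then by decreasing support size, and then arbitrarily.

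We claim that for $E\in\mathcal D$, the first $\pi\in\Gamma$ with $\pi(E)=1$ is $P(\cdot|E)$. If $C=\operatorname{supp}\pi\subseteq E$, then $k(C)\ge k(E)$. If equality holds, then $C\subseteq C(E)$. In that case either $\pi=P(\cdot|E)$ or $\pi$ has strictly smaller support. This proves the claim.

Choose $\theta\in[\epsilon,1)$ at least as large as every value $\pi(E)<1$ with $\pi\in\Gamma$. Give $\mu_0$ weight $1$. Give the members of $\Gamma$ weights in $(\theta,1)$ that strictly decrease along the order. Choose the weights so that no two positive scores at a singleton are equal; this excludes only finitely many hyperplanes.

At $E\in\mathcal D$, the prior $P(\cdot|E)$ scores more than $\theta$. By the claim, it beats every other $\pi\in\Gamma$ with $\pi(E)=1$. All remaining priors, including $\mu_0$, score at most $\theta$. At an unexpected singleton $\{s\}$, some score is positive, so the winner is unique and its update is $\delta_s$. At expected events, both models update $\mu_0$.

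After normalizing the weights, we have an HT representation with threshold $\epsilon$ and size $1+|\Gamma|$. Each member of $\Gamma$ is the posterior at an event other than $S$, so the size is at most $2^n-1$.

**Step 3 (Counting when $\epsilon<1/2$).** Let $n\ge4$. An event and its complement cannot both be in $\mathcal D$. Hence $\mathcal D$ contains at most $2^{n-1}-n-1$ events of sizes $2,\dots,n-2$. If $S\setminus\{y\}\in\mathcal D$, then $\mu_0(y)>1/2$, which holds for at most one $y$. Therefore $|\mathcal D|\le2^{n-1}-n$.

It follows that $|\Gamma|\le2^{n-1}-n$, except possibly when $|\mathcal D|=2^{n-1}-n$ and some state $x$ is uncovered. In that case $S\setminus\{y\}\in\mathcal D$ for some $y\ne x$. The event $S\setminus\{x,y\}$ is also in $\mathcal D$, and by (2) it has the same posterior. So again $|\Gamma|\le2^{n-1}-n$. This is the upper bound in part 2.

**Step 4 (The extremal hierarchy).** Let $0<\epsilon\le1/2$ and $m=n-1\ge3$. Put $S=\{0\}\cup T$, where $T=\{1,\dots,m\}$, and let $T_k=\{k,\dots,m\}$ and $N=4m^3$. Define vectors on $T$ by
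$$f_k(s)=\begin{cases}0&s<k\\ m+1&s=k\\ 1&s>k,\end{cases}\qquad\qquad g_k(s)=\begin{cases}0&s<k\\ N&s=k\\ 1&s>k.\end{cases}$$
Let $\bar f_k$ equal $\epsilon f_k/m$ on $T$, and let $\bar g_k$ equal $\epsilon g_k/(g_k(T)-1)$ on $T$. Each has mass at most $2\epsilon\le1$ on $T$. Place the remaining mass on state $0$. For $E\subseteq T$,
$$\bar f_k(E)>\epsilon\iff k\in E,\qquad\qquad \bar g_k(E)>\epsilon\iff T_k\subseteq E.$$
Let $P$ have the hierarchy
$$\langle\,\delta_0,\ \bar g_1,\bar f_1,\ \dots,\ \bar g_{m-2},\bar f_{m-2},\ \bar f_{m-1},\bar f_m\,\rangle,$$
which has length $2m-1=2n-3$.

Call $T_1,\dots,T_{m-2}$ *special* and the other events in $T$ *ordinary*. If $E\subseteq T$ and $k=\min E$, then $P(\cdot|E)$ is proportional on $E$ to $g_k$ when $E$ is special, and to $f_k$ when $E$ is ordinary.

Take any HT representation of $P$. Its initial prior is $\delta_0$, so every event in $T$ is unexpected. Since $f_k(T)\le2m$,
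$$w_E(s)\ge\frac{V(E)}{2m}\qquad\text{if }E\text{ is ordinary and }s\in E. \tag{3}$$
We also have
$$w_E(T_k\setminus E)<\frac{V(E)}{4m^2}\qquad\text{if }E\subseteq T,\ |E|\ge2,\ k=\min E. \tag{4}$$
For $k=m-1$, the left side of (4) is zero. For $k\le m-2$, inequality (1) gives $V(E)\ge\frac{N}{N+m-k}V(T_k)$. Hence $w_E(T_k)\le V(T_k)<(1+m/N)V(E)$. Subtracting $w_E(E)=V(E)$ gives (4).

**Step 5 (The winners are distinct).** Suppose one weighted prior $w$ wins at distinct events $E,F\subseteq T$, each with at least two states. We derive a contradiction in three cases.

*Case 1: The events are nested,* say $F\subsetneq E$. If $\min F>\min E$, the posterior at $E$ makes $w$ constant on $F$, while the posterior at $F$ makes it nonconstant. So $\min F=\min E=k$, and $F$ is ordinary.

If $E$ is special, then for $s\in F\setminus\{k\}$ the ratio $w(k)/w(s)$ equals both $N$ and $m+1$, which is impossible. If $E$ is ordinary, then by (3) any $s\in E\setminus F$ has $w(s)\ge V(E)/(2m)\ge V(F)/(2m)$. This contradicts (4) for $F$.

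*Case 2: The events are disjoint.* Adding the scores at $E$ and $F$ shows that $w$ also wins at $E\cup F$. This reduces to Case 1.

*Case 3: The events intersect and are not nested.* Assume $j=\min E\le k=\min F$. Then $F\subseteq T_j$, so $E\ne T_j$ and $E$ is ordinary. For any $x\in E\cap F$ and $y\in F\setminus E$, inequalities (4) and (3) give
$$w(y)<\frac{V(E)}{4m^2}\le\frac{w(x)}{2m}\le\frac{V(F)}{2m}.$$
By (3), $F$ cannot be ordinary. Thus $F=T_k$ with $k\le m-2$, and $w$ is proportional to $g_k$ on $F$. The inequality $w(y)<w(x)$ then forces $x=k$. Hence $E\cap F=\{k\}$, and $j<k$ because $|E|\ge2$.

The event $E'=E\cup\{m\}$ omits $m-1$, so it is ordinary. Put $W=f_j(E)\ge2$. Then $V(E)=Ww(k)$ and $P(F|E')=2/(W+1)$. By (1) and monotonicity of $V$,
$$V(F)\ge\frac{2}{W+1}V(E')\ge\frac{2W}{W+1}\,w(k)\ge\frac43\,w(k).$$
But $V(F)=w(T_k)<(1+m/N)\,w(k)<\frac43w(k)$, a contradiction.

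There are $2^m-m-1$ events in $T$ with at least two states. Their winners are distinct, and none comes from $\delta_0$. Therefore $h(P)\ge2^m-m=2^{n-1}-n+1$. This completes part 2.

**Step 6 (The case $\epsilon>1/2$).** The upper bound is in Step 2. For the lower bound, let $n$ be large. Split $S$ into a set $R$ of $r=\lfloor\log_2n\rfloor$ states and a set $T=\{1,\dots,m\}$ of $m=n-r$ states. List the family
$$\mathcal A=\{A\subset R:\ 0<|A|<\epsilon r\}$$
in order of nonincreasing size. Since $\epsilon>1/2$, the law of large numbers gives $|\mathcal A|=(1-o(1))2^r$.

For $A\in\mathcal A$, let $\nu_A=\epsilon U_A+(1-\epsilon)U_{R\setminus A}$. It gives each state of $A$ more than $1/r$ and each state of $R\setminus A$ less than $1/r$. Hence $\nu_A(A')<\epsilon$ whenever $A'$ comes after $A$. Fix $a\in(0,1-\epsilon)$ such that $\nu_A(A')+a\le\epsilon$ for all such pairs.

If $A$ is the $i$th set in the list, let $v_A\in\Delta(T)$ be proportional to $s\mapsto i^s$. The odds between any two states under $v_A$ then identify $A$. Put $\zeta=a\min_{A,s}v_A(s)>0$. For $0<\eta<a/m$, define
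$$\begin{aligned}g_A&=\big(\epsilon-(m-1)\eta\big)U_A+m\eta\,U_T+(1-\epsilon-\eta)U_{R\setminus A},\\ f_A&=\epsilon\,U_A+a\,v_A+(1-\epsilon-a)U_{R\setminus A}.\end{aligned}$$
Let $P$ have the hierarchy consisting of $U_R$, then the pairs $g_A,f_A$ in the listed order, and then all point masses. Its length is at most $3n+1$.

Both $g_A$ and $f_A$ are bounded by $\nu_A$ on $R$ and give $T$ mass at most $a$. So neither exceeds $\epsilon$ on $A'\cup D$ when $A'$ comes after $A$ and $D\subseteq T$. Also $U_R(A\cup D)<\epsilon$ for $A\in\mathcal A$. It follows that $A\cup T$ is updated from $g_A$, and that $A\cup D$ is updated from $f_A$ for $\emptyset\ne D\subsetneq T$. These posteriors give $T$ positive probability, whereas $\pi_0=U_R$ does not. All these events are therefore unexpected in every HT representation.

Consider the events $E=A\cup D$ with $A\in\mathcal A$, $D\subset T$, and $2\le|D|<m$. For $s\in D$, we have $w_E(s)\ge\zeta V(E)$. Choose $\eta$ so small that $P(A|A\cup T)>1/(1+\zeta)$ for every $A$. Then (1) gives
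$$w_E(T\setminus D)\le V(A\cup T)-V(E)<\zeta V(E).$$

Suppose $w$ wins at two such events $E=A\cup D$ and $E'=A'\cup D'$, with $V(E)\le V(E')$. A state $s\in D'\setminus D$ would satisfy $\zeta V(E')\le w(s)<\zeta V(E)$, so $D'\subseteq D$. The odds between two states of $D'$ now show that $A=A'$. Finally, $w(E)\le w(E')$ and $w>0$ on $D$ imply $D=D'$. The winners are thus distinct, and
$$h(P)\ge|\mathcal A|\,(2^m-m-2)=(1-o(1))2^n.\qquad\blacksquare$$

### A.2 Proof of Proposition 1

A hierarchy with only one distinct belief is already an HT representation of size one. For $\langle\mu_0,\mu_1\rangle$ with $\mu_0\ne\mu_1$, every event with $\mu_0(E)\le\epsilon$ has $\mu_1(E)>\epsilon$. Choose $t<1$ such that $t\mu_1(E)>\epsilon$ at all these events. Weights proportional to $(1,t)$ and the threshold $\epsilon$ give an HT representation of size two.

For the second claim, use the notation of Step 4 above and the hierarchy $\langle\delta_0,\bar g_1,U_T\rangle$. It defines a rule at every event because $\epsilon<1/m$. The rule agrees with the CPS $\langle\delta_0,U_T\rangle$ except at $T$.

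The proof of (4) for $k=1$ used only the posterior at $T$. So in any HT representation, $w_E(T\setminus E)<V(E)/(4m^2)$ whenever $1\in E\subseteq T$.

Suppose $w$ wins at two distinct proper subsets $E,F$ of $T$ that contain $1$, say with $F\not\subseteq E$. Both posteriors are uniform and the events share state $1$, so $w$ is constant on $E\cup F$. Then $w(T\setminus E)\ge V(E)/m$, a contradiction. There are $2^{m-1}-1$ such subsets. Counting $\delta_0$ as well gives $h(P)\ge2^{m-1}=2^{n-2}$. $\blacksquare$

### A.3 Proof of Theorem 2

For part 1, use the CPS $\langle\delta_0,U_T\rangle$, which has an HT representation of size two. It is exact at events containing $0$. For all but a vanishing fraction of events $E\subseteq T$, every block satisfies $|E\cap B_k|=(1/2+o(1))b$, and in particular $U_T(E)>\epsilon$. At such an event, if the DM selects block $k$, the error is
$$1-|E\cap B_k|/|E|=1-1/d+o(1).$$
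If she selects no block, the error is zero.

We prove parts 2 and 3 together. Write $P=P_{d,b}$ and $\beta=1-\gamma$. Accuracy of $Q$ at $E$ is equivalent to
$$\sum_s\min\{P(s|E),Q(s|E)\}\ge\beta. \tag{5}$$
We use the inequality of Hoeffding (1963): a sum of at most $b$ independent $\{0,1\}$-valued variables exceeds its mean by more than $\eta b$ with probability at most $e^{-2\eta^2b}$.

**Step 1 (Constants).** Let $J=d$ in part 2 and $J=\lceil d/2\rceil$ in part 3. In both cases $J\beta>1$. Choose $\kappa,\eta>0$ with
$$J(\beta-6\eta)\ge1+3\kappa,$$
and put $\sigma=\kappa/(1+2\kappa)$. Choose $M>0$ with $2d/M^2\le\sigma/3$. Set $L=2M/\kappa$ and $C=\exp\big(d(M+2L)^2\big)$. Finally, choose $c>0$ with $c\le\eta^2$ and $d\sqrt{2cC}\le\sigma/3$. None of these constants depends on $b$.

Suppose that $b$ is large and that $Q$ is an HT rule of size at most $e^{cb}$ that is inaccurate at less than a fraction $c$ of events. In part 2, suppose also that $\pi_0=\delta_0$. Below, $V$, the winners, and the term "unexpected" refer to $Q$. All $o(1)$ terms are uniform in $Q$.

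**Step 2 (A random chain).** Put $\alpha=M/\sqrt b$ and $\lambda=L/\sqrt b$, so that $2\alpha=\kappa\lambda$. Define
$$p^-=\frac{1-\alpha}{2},\qquad p=\frac{1+\alpha}{2},\qquad p^+=(1+\lambda)p.$$
Let $(\xi_s)_{s\in T}$ be independent and uniform on $[0,1]$. For $k=1,\dots,d$, form subsets $X_k,Y_k$ of $T$ by including $s\in B_i$ when $\xi_s$ is at most the following cutoff.

| | $i<k$ | $i=k$ | $i>k$ |
|---|---|---|---|
| $X_k$ | $p^-$ | $p$ | $p^+$ |
| $Y_k$ | $p^-$ | $p^+$ | $p^+$ |

Let $Z=\{s:\xi_s\le p^-\}$ and $Y=Y_1=\{s:\xi_s\le p^+\}$. Then
$$Z\subseteq X_d\subseteq Y_d\subseteq X_{d-1}\subseteq\dots\subseteq X_1\subseteq Y_1=Y. \tag{6}$$

**Step 3 (Typical events).** Call $X_k$ *good* if it has the following three properties.

- (a) $B_k$ is the first block of which $X_k$ contains more than half.
- (b) $Q$ is γ-accurate at $X_k$.
- (c) $|G\cap X_k|\le p|G|+\eta b$ for every set $G=\{s\in B_k:w(s)>u\}$, where $w$ is a weighted prior and $u\ge0$.

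By Chebyshev's inequality, each of the $2d$ conditions $|Z\cap B_i|\le b/2$ and $|X_i\cap B_i|>b/2$ fails with probability at most $1/M^2$. So (a) holds for all $k$ except with probability at most $\sigma/3$.

For (b), let $q_s$ be the probability that $s\in X_k$. Since $|2q_s-1|\le\alpha+2\lambda$,
$$2^{db}\sum_{E\subseteq T}\Pr[X_k=E]^2=\prod_{s\in T}\big(1+(2q_s-1)^2\big)\le C.$$
There are fewer than $2c\cdot2^{db}$ inaccurate events. By the Cauchy–Schwarz inequality, $X_k$ is one of them with probability at most $\sqrt{2cC}$. The total over $k$ is at most $\sigma/3$.

For (c), each prior and block give at most $b$ nonempty sets $G$. By Hoeffding's inequality, (c) fails for some $k$ with probability at most $db\,e^{cb-2\eta^2b}=o(1)$.

Hence all the $X_k$ are good except with probability at most $2\sigma/3+o(1)$.

**Step 4 (Enlarging one block).** Condition on a value $X$ of $X_k$ that is good and unexpected. Let $w$ be its winner and let $\ell=|X\cap B_k|>b/2$. For $s\in B_k$, put
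$$y_s=\min\Big\{\frac{w(s)}{V(X)},\frac1\ell\Big\},$$
and write
$$I=\sum_{s\in B_k\cap X}y_s,\qquad O=\sum_{s\in B_k\setminus X}y_s.$$
By (a), $P(\cdot|X)$ is uniform on $X\cap B_k$. So (b) and (5) say that $I\ge\beta$.

For $0\le u<1/\ell$, the set $\{s\in B_k:y_s>u\}$ is one of the sets in (c). Integrating (c) over these $u$ gives $I\le p(I+O)+2\eta$. Thus, for large $b$,
$$\frac{p}{1-p}\,O\ \ge\ I-\frac{2\eta}{1-p}\ \ge\ \beta-5\eta.$$

Given $X_k=X$, the states of $B_k\setminus X$ enter $Y_k$ independently, each with probability $\lambda p/(1-p)\le2\lambda$. Therefore $\sum_{s\in Y_k\setminus X}y_s$ has conditional mean at least $\lambda(\beta-5\eta)$. Since $y_s\le2/b$, its conditional variance is at most $8\lambda/b$. By Chebyshev's inequality, it falls below $\lambda(\beta-6\eta)$ with probability at most $8/(\eta^2\lambda b)=o(1)$.

Now $V(Y_k)\ge w(Y_k)\ge V(X)\big(1+\sum_{s\in Y_k\setminus X}y_s\big)$. Hence, except with probability $o(1)$,
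$$V(Y_k)\ge\big(1+\lambda(\beta-6\eta)\big)V(X_k)\qquad\text{for every good and unexpected }X_k. \tag{7}$$

**Step 5 (Shrinking all blocks).** Given $Y$, each of its states is absent from $Z$ with probability
$$1-p^-/p^+\le\lambda+2\alpha=(1+\kappa)\lambda.$$
Choose, as a function of $Y$ alone, a weighted prior $w$ with $w(Y)=V(Y)$. Markov's inequality applied to $w(Y\setminus Z)$ shows that, with probability at least $1-\frac{1+\kappa}{1+2\kappa}=\sigma$,
$$V(Z)\ge w(Z)\ge\big(1-(1+2\kappa)\lambda\big)V(Y). \tag{8}$$
Applying it to $\pi_0(Y\setminus Z)$ shows that, except with probability at most $(1+\kappa)\sqrt\lambda=o(1)$,
$$\pi_0(Z)\ge(1-\sqrt\lambda)\,\pi_0(Y). \tag{9}$$
Both inequalities hold trivially when their right side is zero.

**Step 6 (Closing the cycle).** With probability at least $\sigma/3-o(1)>0$, all the $X_k$ are good and (7), (8), and (9) hold. Fix such an outcome.

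We claim that at least $J$ of the $X_k$ are unexpected. In part 2 all of them are, since $\pi_0(T)=0$. In part 3, suppose $X_k$ is expected. Then $\pi_0(Y)>0$, and $Q(\cdot|X_k)=BU(\pi_0,X_k)$ gives $B_k$ probability at least $\beta$ by (a) and (b). Using (6) and (9),
$$\pi_0(Y\cap B_k)\ge\beta\,\pi_0(X_k)\ge\beta(1-\sqrt\lambda)\,\pi_0(Y).$$
The blocks are disjoint, and $J\beta(1-\sqrt\lambda)>1$ for large $b$. So at most $J-1$ of the $X_k$ are expected, and at least $d-J+1\ge J$ are unexpected. This proves the claim.

Combining (6), (7), (8), and the monotonicity of $V$,
$$\begin{aligned}V(Y)&\ge\big(1+\lambda(\beta-6\eta)\big)^J\,V(Z)\\&\ge\big(1+(1+3\kappa)\lambda\big)\big(1-(1+2\kappa)\lambda\big)\,V(Y).\end{aligned}$$
The product of the two factors is $1+\kappa\lambda-(1+3\kappa)(1+2\kappa)\lambda^2$, which exceeds $1$ for large $b$. By (a), $Y$ is nonempty, so $V(Y)>0$. This is a contradiction. $\blacksquare$

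### A.4 Proof of Proposition 2

Let $S=\{0\}\cup T$ with $T=\{1,\dots,m\}$ and $m=n-1$. Up to a common normalization, take the following weighted priors.

- $w_1(s)=2^s$ for $s\in T$, and $w_1(0)=0$.
- $w_2(s)=2^s+1/m$ for $s\ge2$, and $w_2(0)=w_2(1)=0$.
- $w_0$ is a multiple of $\delta_0$ with larger total mass than either $w_1$ or $w_2$.

Let $P$ be the resulting HT rule with $\tau=0$. At $E\subseteq T$, the winner is $w_1$ if $1\in E$ and $w_2$ otherwise. In both cases $P(\cdot|E)$ has support $E$.

**Step 1 (Existence).** Fix $\epsilon\in(0,1)$. Choose $a\in(\epsilon,1)$ so close to $\epsilon$ that $aP(F|E)\le\epsilon$ for all events $E,F\subseteq T$ with $E\not\subseteq F$. List $\delta_0$ first. Then list the beliefs $aP(\cdot|E)+(1-a)\delta_0$ for $E\subseteq T$, in order of nonincreasing $|E|$. The belief indexed by $E$ exceeds $\epsilon$ at $F\subseteq T$ exactly when $E\subseteq F$. The first such index is $E=F$, so the list represents $P$.

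**Step 2 (Length).** Take any ε-OS representation of $P$. Its first belief is $P(\cdot|S)=\delta_0$. Suppose one belief $\nu$ is used at two distinct events $E,F\subseteq T$, each containing state $1$ and at least two other states. The events share state $1$, so $\nu$ is proportional to $w_1$ on $E\cup F$.

The numbers $w_1(E)$ and $w_1(F)$ differ by a nonzero multiple of $4$. Say $w_1(E)$ is larger. Since $w_1(1)=2$, we get $\nu(E\setminus\{1\})>\nu(F)>\epsilon$. No earlier belief exceeds $\epsilon$ on $E$, so none does on $E\setminus\{1\}$. Hence $\nu$ is also used at $E\setminus\{1\}$, where it must be proportional to $w_2$. This is impossible, because $E\setminus\{1\}$ has at least two states and the ratios $w_2(s)/w_1(s)$ are all different.

There are $2^{m-1}-m$ such events, and each needs its own belief. Counting $\delta_0$, the length is at least $2^{m-1}-m+1=2^{n-2}-n+2$. $\blacksquare$
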